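# A Complete Graphical Criterion for Estimating Causal Effects from Observations and Experiments with Continuous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized identification (g-identification) decides whether a causal effect is determined by a collection of observational and experimental distributions. When some variables are continuous, it does not decide whether the effect can be learned from samples, or which mechanisms must be modeled to learn it. In this paper, we answer both questions for every causal graph with hidden confounders and every collection of experiments. Under bounded positivity, add a bidirected edge between any two mechanisms that may depend arbitrarily on the same continuous coordinate. We prove that a uniformly consistent estimator exists if and only if the effect is g-identifiable in this larger graph. If all remaining dependences have smoothness above half the continuous dimension, only two cases occur: the effect is estimable at rate $n^{-1/2}$, or it is not uniformly estimable at all. The estimator runs the identification algorithm with a corrected multiplication. It is multiply robust and needs no model for the unrestricted mechanisms.

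## 1 Introduction

Causal inference from several studies involves two tasks. *Identification* asks whether the distributions of the studies determine the effect, and it has a complete graphical solution [Lee et al., 2019, Kivva et al., 2022]. *Estimation* asks whether finite samples from those studies determine the effect approximately. Jung et al. [2023] constructed a multiply robust estimator for every g-identifiable effect with discrete variables. Their extension to continuous data still requires a specified set of variables to be discrete. Their two motivating scenarios show what remains open.

**Example 1.** Past income $W$, eligibility $X$, training $Z$ and salary $Y$ follow $W\to X\to Z\to Y$, with $W\leftrightarrow Z$, $W\leftrightarrow Y$ and $X\leftrightarrow Y$. Observations and a trial on $Z$ identify the effect of $X$. If income, hours of training and salary are continuous, which mechanisms need a model? ∎

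**Example 2.** Two drugs $X_1,X_2$ act on a mediator $R$. Blood pressure $W$ has parents $X_1,R$, and the outcome $Y$ has parents $X_2,R,W$. The bidirected edges join $X_1$ to $X_2,R,W$, and $X_2$ to $W,Y$. One trial of each drug identifies their joint effect. The analysis of Jung et al. [2023, Eq. (C.5)] requires all five variables to be discrete, including blood pressure. ∎

Some modeling is unavoidable. Robins and Ritov [1997] showed that a back-door adjustment over a continuous covariate cannot be estimated uniformly when both the propensity and the outcome regression are unrestricted. Maclaren and Nicholson [2019], Aronow et al. [2025] and Bellot [2026] discuss this gap between identification and estimation.

Sharp results are known for adjustment-type functionals, under smoothness conditions [Robins et al., 2008, 2009, Liu et al., 2017] or with black-box nuisance estimates [Jin and Syrgkanis, 2025]. For hidden-variable graphs, robust estimators have been developed for particular classes [Bhattacharya et al., 2022, Guo and Nabi, 2024, Guo et al., 2026] and for finite state spaces [Wei, 2026]. To our knowledge, no earlier result gives a necessary and sufficient condition for estimability in a general graph, even with one observational sample.

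Our contributions are the following.

1. We give a complete, polynomial-time criterion for uniform estimability. It covers every graph, every collection of experiments, and every assignment of smoothness to the mechanisms (Theorem 1).
2. We construct an estimator for every effect that passes the criterion, and we give conditions for the rate $n^{-1/2}$ that allow some mechanisms to be merely measurable (Theorem 2).
3. We prove that no estimator is uniformly consistent for an effect that fails the criterion (Theorem 3).

### 1.1 Preliminaries

Let $G$ be an acyclic directed mixed graph on $\mathbf V$, with $N=|\mathbf V|$ and a fixed topological order. Write $G(T)$ for the subgraph on $T$. A *sink* of $T$ is a vertex of $T$ with no child in $T$. A *c-component* is a connected component of the bidirected edges.

Each variable takes values in a unit cube or in a finite set with at least two elements. There are $d\ge1$ continuous coordinates in total, indexed by $c$. A configuration of $\mathbf V$ is written $\omega$. Densities and integrals refer to uniform probability measures, and $I_T$ integrates out the variables in $T$. The norm $\|\cdot\|_\infty$ is the supremum norm. Constants $C$ may change between lines, and do not depend on $n$ or on the member of the model class.

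**Structural causal models (SCMs).** A model has independent latent variables, each feeding one vertex or a bidirected clique of $G$. The *mechanism* of $v$ is its conditional density $q_v(\omega_v\mid\omega_{pa(v)},U_v)$, where $U_v$ collects the latents feeding $v$. The c-factor of $T$ is $Q[T]=\mathbb E_U\prod_{v\in T}q_v$, with $Q[\emptyset]=1$. Call $T=S\sqcup S'$ a *split* if no bidirected edge joins $S$ to $S'$. Then [Tian and Pearl, 2003]

$$Q[T\setminus v]=I_vQ[T]\ \text{ for a sink }v,\qquad Q[T]=Q[S]\,Q[S']\ \text{ for a split}.\tag{1}$$

**Experimental samples.** Study $i\in\{1,\dots,m\}$ randomizes $\mathbf Z_i$ according to a known density $\sigma_i$. The set $\mathbf Z_i$ is empty for an observational study. Put $T_i=\mathbf V\setminus\mathbf Z_i$. The studies are independent, and study $i$ supplies $n$ independent draws from $\sigma_iQ[T_i]$.

**g-identification.** Fix disjoint treatments $\mathbf X$ and outcomes $\mathbf Y\neq\emptyset$. Let $D$ be the ancestors of $\mathbf Y$ in $G(\mathbf V\setminus\mathbf X)$, including $\mathbf Y$. A set is *reachable* if it can be obtained from some $T_i$ by repeatedly deleting a sink or keeping one side of a split. The effect is g-identifiable exactly when every c-component of $G(D)$ is reachable [Lee et al., 2019, Kivva et al., 2022]. Our proofs use only this graphical condition.

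### 1.2 Problem Statement

The target is

$$\psi=\iint w(\mathbf x,\mathbf y)\,p(\mathbf y\mid do(\mathbf x))=\int w\,Q[D],\qquad w=w_{\mathbf X}(\mathbf x)\prod_{v\in\mathbf Y}w_v(\omega_v).$$

Here $w_{\mathbf X}$ is a probability density and each $w_v$ is nonconstant. All factors are known and infinitely differentiable in their continuous coordinates. This covers $P(\mathbf y\mid do(\mathbf x))$ for discrete treatments and outcomes, means of continuous outcomes, and smooth stochastic interventions on continuous treatments.

The analyst specifies an exponent $s_{v,c}\in[0,\infty)$ for every mechanism $v$ and every continuous coordinate $c$ of $v$ or its parents. For all other pairs, set $s_{v,c}=\infty$.

**Assumption 1 (Regularity).** *For a fixed $B>1$:*

1. *$q_v\le B$, $\;Q[T_i]\ge1/B$, and $1/B\le\sigma_i\le B$.*
2. *If $0<s_{v,c}<\infty$, then $q_v$, as a function of coordinate $c$ alone, has $s_{v,c}$-Hölder norm at most $B$, uniformly in its other arguments.*

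Thus $s_{v,c}=0$ imposes no smoothness. Let $\mathcal M$ be the class of SCMs satisfying Assumption 1, and define the minimax risk

$$\mathcal R_n=\inf_{\hat\psi}\ \sup_{\mathcal M}\ \{\mathbb E(\hat\psi-\psi)^2\}^{1/2}.$$

We call the effect *estimable* if $\mathcal R_n\to0$. Proofs are in Appendix A.

## 2 Expressing Estimability as Identifiability in a Larger Graph

Two mechanisms can respond to the same fine-scale feature of a continuous variable. A finite sample cannot resolve that feature, so it acts as a hidden common cause. The next definition records these possible causes.

**Definition 1 (Roughness Graph).** For $t\ge0$, the graph $G^t$ is $G$ with an edge $u\leftrightarrow v$ added whenever $u\ne v$ and $s_{u,c}+s_{v,c}\le t$ for some $c$. The *critical smoothness* is

$$s^*=\min\{t\ge0:\text{ the effect is not g-identifiable in }G^t\},\qquad\min\emptyset=\infty.$$

One computes $s^*$ by running the g-identification algorithm on at most $N^2$ graphs.

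**Theorem 1 (Complete Criterion for Estimability).** *The effect is estimable if and only if it is g-identifiable in $G^0$, that is, if and only if $s^*>0$. Moreover:*

1. *If $s^*>d/2$, then $\mathcal R_n\asymp n^{-1/2}$.*
2. *If $0<s^*\le d/2$, then $\mathcal R_n=O(n^{-\gamma})$ for every $\gamma<s^*/d$.*
3. *If $s^*<1/(2N)$, then $\liminf_n n^{2Ns^*}\mathcal R_n>0$.*

**Corollary 1 (Dichotomy).** *Suppose every exponent is either $0$ or greater than $d/2$. If the effect is g-identifiable in $G^0$, then $\mathcal R_n\asymp n^{-1/2}$. Otherwise $\liminf_n\mathcal R_n>0$.*

Setting all finite exponents to zero characterizes the effects that can be estimated with no smoothness assumption. Each of them is estimable at rate $n^{-1/2}$.

**Corollary 2 (All g-Identifiable Effects).** *Every effect that is g-identifiable in $G$ is estimable at rate $n^{-1/2}$ under either condition: (a) all exponents exceed $d/4$; (b) for each coordinate, all exponents except at most one exceed $d/2$.*

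**Remark 1 (The Threshold).** The constant $d/2$ in Theorem 1 cannot be lowered. In the back-door graph with covariate $W\in[0,1]^d$ and binary $X,Y$, give the mechanisms of $W$ and $X$ exponent $\alpha>0$, and that of $Y$ exponent $\beta>\alpha$. Then $s^*=\alpha+\beta$. Robins et al. [2009] show that the rate $n^{-1/2}$ is unattainable when $\alpha+\beta<d/2$.

**Example 3 (Application to Example 1).** Let $W,Z,Y$ be continuous scalars. The only edges that can be added are $W\leftrightarrow X$ and $Z\leftrightarrow Y$. The first makes $\{Z\}$ unreachable, and the second creates the unreachable c-component $\{Z,Y\}$. The effect is therefore estimable exactly when one of $q_W,q_X$ has positive smoothness in income and one of $q_Z,q_Y$ has positive smoothness in training. ∎

**Example 4 (Application to Example 2).** Let $R,W,Y$ be continuous. Any added edge joins two of them. In each trial, the drug that was not randomized is both a parent and a bidirected neighbor of that pair, so it cannot be removed. The effect is estimable exactly when each coordinate has at most one mechanism with exponent zero. ∎

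**Example 5 (An Experiment Needed Only for Estimation).** Let $Z\to X\to Y$ be discrete, with continuous covariates $W_1\to Z,X$ and $W_2\to Z,Y$. Suppose there are no hidden variables and all finite exponents are zero. Observations identify the effect, but $G^0$ is a single c-component whose only sink is $Y$, so they do not make it estimable. A trial on $Z$ provides the split $\{W_1,X\}\sqcup\{W_2,Y\}$ and the rate $n^{-1/2}$. ∎

## 3 Estimating Effects That Pass the Criterion

The c-factors in an identification formula may be too rough to estimate as functions. We estimate local averages of them instead. Averaging commutes with marginalization but not with multiplication, and the resulting first-order error is too large for the rate $n^{-1/2}$. We remove it by changing the multiplication.

**Definition 2 (Derivation and Strength).** A *derivation* consists of a partition $D_1,\dots,D_\ell$ of $D$ with no bidirected edge between blocks, together with sink deletions and splits that reach each block from some $T_i$. Its *strength* is the minimum of $s_{u,c}+s_{v,c}$ over all $c$ and all pairs $u,v$ that lie in different blocks or on opposite sides of one of its splits. An empty minimum is $\infty$.

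Fix $\eta\in(0,1/4]$ and put

$$H=\lceil n^{(1-2\eta)/d}\rceil^{-1},\qquad h=H\lceil n^{\eta/d}\rceil^{-1},\qquad\tau=\sqrt{h/H},\qquad r=\lceil d/\eta\rceil.$$

Divide $[0,1]$ into *coarse* intervals of length $H$ and *fine* intervals of length $h$. Let $\Pi_j$ be the orthogonal projection onto functions that are, on each fine interval, multiples of its degree-$j$ Legendre polynomial. Define

$$A=\sum_{j=0}^r\tau^j\Pi_j,\qquad A^+=\sum_{j=0}^r\tau^{-j}\Pi_j,\qquad\Pi=\sum_{j=0}^r\Pi_j.$$

The kernel of $A$ is $(1+O(\tau))/h$ within each fine interval and zero elsewhere. For large $n$, which we assume throughout, it is nonnegative and integrates to one in each argument.

Let $\mathcal W$ be the functions that are polynomials of degree at most $r$ on each coarse interval, and let $L$ be the orthogonal projection onto $\mathcal W$. Put $J=(LA|_{\mathcal W})^{-1}L$. The proof of Lemma 1 shows that this inverse exists.

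**Definition 3 (Corrected Product).** For functions of one continuous coordinate, let

$$E(f,g)=A(A^+f\cdot A^+g)-\Pi f\cdot\Pi g,$$

$$f\star g=fg+E(f,AJg)+E(AJf,g)-E(AJf,AJg).$$

For functions of $\omega$, take tensor products of these operators over the continuous coordinates. In the discrete variables, $A$ is the identity and $\star$ is the ordinary product.

**Lemma 1 (Multiplication).**

1. *For $a\in\{1,\infty\}$, $\;\|f\star g-fg\|_a\le C\tau\|f\|_a\|g\|_\infty$, and likewise with $f,g$ exchanged.*
2. *Let $F,F'$ be bounded. Suppose that in each coordinate $c$ they have bounded Hölder norms with exponents $a_c,a'_c\in[0,d]$, where $a_c+a'_c\ge t$. Then*
$$\|AF\star AF'-A(FF')\|_\infty\le C(H^t+\tau^{r+1}).$$

The product does not need to know which factor is smooth in which coordinate. Treating the interaction of two rough parts separately is the idea behind paraproducts [Bony, 1981]. The stability of products that oscillate in different coordinates is familiar from compensated compactness [Murat, 1978].

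Part 1 lets us undo the product by a contraction. For a split $T=S\sqcup S'$ and a positive function $u$, write the usual c-factor formula as

$$\Phi_S(u)=\prod_{v\in S}\frac{I_{T_{>v}}u}{I_{T_{\ge v}}u},$$

where the subscripts refer to the topological order. Define $\Phi_{S'}$ in the same way.

**Algorithm 1: The corrected identification map $\Psi$**

**Input:** a derivation and positive functions $p=(p_1,\dots,p_m)$.

1. Assign $p_i$ to $T_i$, and follow the steps of the derivation.
2. To delete a sink $v$ of $T$, set $p_{T\setminus v}=I_vp_T$.
3. To keep $S$ from a split $T=S\sqcup S'$, set $u_0=p_T$ and, for $0\le j<r$,
$$u_{j+1}=p_T-\{\Phi_S(u_j)\star\Phi_{S'}(u_j)-\Phi_S(u_j)\Phi_{S'}(u_j)\}.$$
Then set $p_S=\Phi_S(u_r)$.
4. **Return** $\Psi(p)=\int(\cdots(Aw\star p_{D_1})\star\cdots)\star p_{D_\ell}$.

Write $f_T=AQ[T]$ and $f=(f_{T_1},\dots,f_{T_m})$. Let $\mathcal O$ be the convex set of inputs with values in $[1/(2B),2B^N]$. Norms of tuples are sums of norms.

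**Lemma 2 (Bias).** *If the derivation has strength at least $t\in(0,d]$, then $|\Psi(f)-\psi|\le C(H^t+\tau^{r+1})$.*

**Lemma 3 (Derivatives).** *For every $j\ge1$ and $p\in\mathcal O$,*

$$|\Psi^{(j)}(p)[u_1,\dots,u_j]|\le C_j\|u_1\|_1\prod_{l=2}^j\|u_l\|_\infty.$$

We remove the sampling bias with a Taylor expansion over independent folds, as in higher-order functional estimation [Robins et al., 2008, Koltchinskii and Li, 2023].

**Definition 4 (Corrected g-ID Estimator).** Let $k=\lceil2/\eta\rceil$. Divide each sample into folds $0,\dots,k$ of size $\lfloor n/(k+1)\rfloor$. Let $\hat f^{\,l}_i$ be the average of $A(\cdot,\mathbf V)/\sigma_i(\mathbf Z_i)$ over fold $l$ of study $i$, where $A(\cdot,\cdot)$ is the kernel of $A$. If $\hat f^0\notin\mathcal O$, set $\hat\psi=0$. Otherwise set

$$\hat\psi=\sum_{j=0}^k\frac1{j!}\,\Psi^{(j)}(\hat f^0)[\hat f^1-\hat f^0,\dots,\hat f^j-\hat f^0],\tag{2}$$

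truncated to $[-\|w\|_\infty,\|w\|_\infty]$.

**Theorem 2 (Risk of the Estimator).** *If the derivation has strength at least $t>0$, then*

$$\sup_{\mathcal M}\{\mathbb E(\hat\psi-\psi)^2\}^{1/2}\le C\big(n^{-1/2}+n^{-(1-2\eta)t/d}\big).$$

Given the derivation and $\eta$, the estimator does not use the exponents. Let $\Psi^0$ be the ordinary identification formula, obtained by using ordinary products and $w$ in place of $Aw$. Call two derivations *equivalent* if their formulas $\Psi^0$ agree on all positive inputs with $I_{T_i}p_i=1$.

**Corollary 3 (Multiple Robustness).** *A single estimator $\hat\psi$ attains the rate $n^{-1/2}$ under every assignment of exponents that gives its derivation strength at least $d/(2-4\eta)$. It is uniformly consistent under every assignment that gives some equivalent derivation positive strength.*

In Example 2, one estimator thus tolerates one unrestricted mechanism per coordinate without being told which. In the back-door graph, the second statement gives consistency when either the propensity or the outcome mechanism is smooth.

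## 4 Ruling Out Effects That Fail the Criterion

**Theorem 3 (Impossibility).** *Let $0\le t<1/(2N)$. If the effect is not g-identifiable in $G^t$, then $\liminf_n n^{2Nt}\mathcal R_n>0$. In particular, failure of g-identification in $G^0$ implies $\liminf_n\mathcal R_n>0$.*

The proof first builds, by inclusion–exclusion over the studies, a perturbation on $G^t$ that changes the effect and none of the study distributions. Perturbing uniform mechanisms along bidirected trees follows Evans [2018]. The proof then replaces the latent variable of each added edge by a rapidly oscillating random function of a continuous coordinate, extending the mixture idea of Robins and Ritov [1997]. It works for the given state spaces and for every $B>1$, so the obstruction persists under arbitrarily good overlap.

## 5 Conclusions

With continuous variables, a causal effect is estimable exactly when it is g-identifiable in the roughness graph $G^0$ (Theorem 1). The existing identification algorithm therefore also decides which mechanisms must be modeled, and whether a further experiment can replace a modeling assumption. The corrected estimator attains the rate $n^{-1/2}$ whenever $s^*>d/2$ (Theorem 2), and no estimator is uniformly consistent when $s^*=0$ (Theorem 3). Appendix B states the limits of these results.

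# Supplement

## A Proofs

### A.1 Proof of Lemma 1

**Coarse polynomials.** We begin with one coordinate. Let $q\in\mathcal W$. On a fine interval with rescaled coordinate $z\in[-1,1]$, write $q=\sum_{i=0}^rq_iz^i$. The $i$th derivative of $q$ is at most $CH^{-i}\|q\|_\infty$, so

$$|q_i|\le C\tau^{2i}\|q\|_\infty.\tag{3}$$

Hence $\|Aq-q\|_\infty\le C\tau^2\|q\|_\infty$, and $LA$ is invertible on $\mathcal W$ with a bounded inverse. All these operators act separately on each coarse interval. The kernel of $J$ is therefore $O(1/H)$ within a coarse interval and zero elsewhere. Also, $R=JA$ is a projection onto $\mathcal W$ that is bounded in the supremum norm.

**Part 1.** Since $A^+Aq=q$ and $AA^+=\Pi$, on each fine interval

$$E(f,Aq)=\sum_{i\ge1}q_i\,A(z^iA^+f)-(Aq-q_0)\,\Pi f.$$

Orthogonality gives $\Pi_jz^i\Pi_l=0$ when $|j-l|>i$. So $Az^iA^+$ has kernel $O(\tau^{-i}/h)$. By (3), the map $f\mapsto E(f,Aq)$ has kernel $O(\tau\|q\|_\infty/h)$, supported within fine intervals.

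Substitute $q=Jg$. The bilinear map $E(f,AJg)(x)$ has a kernel in $(x,y,y')$ of size $O(\tau/(hH))$, supported where $y$ lies in the fine interval of $x$ and $y'$ in its coarse interval. The map $E(AJf,g)$ is symmetric to it. The map $E(AJf,AJg)$ has kernel $O(\tau/H^2)$, supported within one coarse interval.

For a signed kernel $\nu(x;dy,dy')$, let $|||\nu|||$ be the least constant that bounds the total mass of $|\nu|(x;\cdot)$ for every $x$, and also the densities of both marginals of $\int|\nu|(x;\cdot)\,dx$. Then

$$\|\nu(f,g)\|_a\le|||\nu|||\,\|f\|_a\|g\|_\infty\qquad(a=1,\infty),$$

and symmetrically. This norm is submultiplicative under tensor products. The ordinary product has norm $1$, and each of the three corrections has norm $O(\tau)$. Expanding the tensor product proves Part 1.

**Part 2.** Again begin with one coordinate, and put $\Gamma(F,F')=A(FF')-AF\cdot AF'$. For $q\in\mathcal W$,

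$$E(AF,Aq)=\Gamma(F,q)+A\{q(\Pi F-F)\}.$$

The projection $\Pi_j\{z^i(\Pi F-F)\}$ vanishes unless $i+j>r$. By (3), every surviving term carries a factor $\tau^{j+2i}\le\tau^{r+1}$. The last summand is thus $O(\tau^{r+1})$ for bounded $F$ and $q$. Applying this to the three corrections gives

$$\begin{aligned}AF\star AF'&=AF\cdot AF'+\Gamma(F,RF')+\Gamma(RF,F')-\Gamma(RF,RF')+O(\tau^{r+1})\\&=A(FF')-\Gamma(F-RF,\;F'-RF')+O(\tau^{r+1}).\end{aligned}$$

Since $R$ is a bounded projection onto $\mathcal W$ and $r\ge d$, Taylor's theorem gives $\|F-RF\|_\infty\le CH^{a_c}$ and $\|F'-RF'\|_\infty\le CH^{a'_c}$. These bounds also hold for exponent zero. This proves the one-coordinate claim.

In several coordinates, $AF\star AF'$ and $A(FF')$ are tensor products of one-coordinate operators applied to $F(\omega)F'(\omega')$. Telescope their difference over the coordinates. In the term for $c$, first apply the difference operator in $c$, holding all other coordinates of $\omega$ and $\omega'$ fixed. The result is uniformly $O(H^t+\tau^{r+1})$. The remaining operators are bounded in the supremum norm. □

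### A.2 Proof of Lemma 2

Put $b=H^t+\tau^{r+1}$. Every c-factor is at most $B^N$. By (1), every reachable c-factor is also bounded below by a positive constant. The functions $f_T$ inherit both bounds.

Products and latent expectations preserve Hölder bounds. Thus $Q[S]$ has bounded Hölder norm in coordinate $c$ with exponent $\min\{d,\min_{v\in S}s_{v,c}\}$. Lemma 1 now gives, for every split in the derivation,

$$f_T=f_S\star f_{S'}+O(b).\tag{4}$$

We show by induction that Algorithm 1, with input $f$, produces $p_T=f_T+O(b)$ in the supremum norm. The operator $A$ commutes with every $I_v$, so the claim is preserved by sink deletion.

Consider a split and put $u^*=f_Sf_{S'}$. A c-factor does not depend on variables later than all its vertices, and $A$ preserves this property. Integrating in reverse topological order therefore gives

$$I_{T_{>v}}u^*=f_{S_{\le v}}\,f_{S'_{\le v}}.$$

The factor of $\Phi_S(u^*)$ at $v$ is $f_{S_{\le v}}/f_{S_{<v}}$. These factors telescope, so $\Phi_S(u^*)=f_S$. Similarly $\Phi_{S'}(u^*)=f_{S'}$.

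Both maps are Lipschitz in a fixed supremum-norm neighborhood of $u^*$. Equation (4), the induction hypothesis and Part 1 of Lemma 1 give

$$\|u_0-u^*\|_\infty\le C(\tau+b),\qquad\|u_{j+1}-u^*\|_\infty\le Cb+C\tau\|u_j-u^*\|_\infty.$$

The iterates stay in that neighborhood, and $\|u_r-u^*\|_\infty\le Cb$. Hence $p_S=f_S+O(b)$.

Finally, apply Lemma 1 successively with $F=w\prod_{l<j}Q[D_l]$ and $F'=Q[D_j]$. Its hypothesis holds because $w$ is smooth and the strength is at least $t$. The final product equals $A(wQ[D])+O(b)$, whose integral is $\psi+O(b)$. □

### A.3 Proof of Lemma 3

Algorithm 1 uses a fixed number of operations. With ordinary products, inputs in a small fixed neighborhood of $\mathcal O$ keep all functions in Steps 1–3 between positive constants. By Part 1 of Lemma 1 and induction over the operations, using $\star$ changes these functions by $O(\tau)$. All denominators are therefore bounded below. Since $Aw=w+O(h)$, the same induction gives

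$$\sup_{p\in\mathcal O}|\Psi(p)-\Psi^0(p)|\le C\tau.\tag{5}$$

Call a smooth map $M$ between spaces of bounded functions *tame* if, for all $j\ge1$ and $a\in\{1,\infty\}$,

$$\|M^{(j)}[u_1,\dots,u_j]\|_a\le C_j\|u_1\|_a\prod_{l\ge2}\|u_l\|_\infty.$$

Sums and the integrations $I_v$ are tame. So are products of bounded functions and reciprocals of functions bounded below. Lemma 1 shows that $\star$ is tame on bounded functions.

In each term of the higher-order chain rule, $u_1$ occurs in exactly one inner derivative. Bound that derivative in $\|\cdot\|_a$ and the others in $\|\cdot\|_\infty$. This shows that compositions of tame maps are tame, so $\Psi$ is tame. □

### A.4 Proofs of Theorem 2 and Corollary 3

Each $\hat f^{\,l}$ is unbiased for $f$. It is a piecewise polynomial of fixed degree with $O(h^{-d})$ local Legendre coefficients. Each coefficient is an average of independent variables bounded by $Ch^{-d}$, with variance at most $Ch^{-d}$. Since $nh^d\asymp n^\eta$, Bernstein's inequality and a union bound give

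$$\mathbb E\|\hat f^{\,l}-f\|_\infty^a\le C_an^{-a\eta/3}\qquad\text{for every }a\ge1.\tag{6}$$

The values of $f$ lie in $[1/B,B^N]$, so $\Pr(\hat f^0\notin\mathcal O)=O(1/n)$. This event contributes $O(1/n)$ to the squared risk. Truncation cannot increase the error, because $|\psi|\le\|w\|_\infty$.

Suppose $\hat f^0\in\mathcal O$. Replacing $\hat f^1,\dots,\hat f^k$ by $f$ in (2) gives the Taylor polynomial for $\Psi(f)$ around $\hat f^0$. By Lemma 3, its error is at most $C\|\hat f^0-f\|_\infty^{k+1}$. By (6) and the choice of $k$, the second moment of this error is $O(1/n)$.

Make these replacements one fold at a time. The difference is a sum of a fixed number of terms $\lambda(\hat f^{\,l}-f)$, where the linear functional $\lambda$ depends only on the other folds. By Lemma 3 and (6), its norm with respect to $\|\cdot\|_1$ has bounded second moment.

Each observation enters $\hat f^{\,l}$ through $A(\cdot,\mathbf V)/\sigma_i(\mathbf Z_i)$, which has $L^1$ norm at most $B$. Conditionally on the other folds, $\lambda(\hat f^{\,l}-f)$ is thus centered with variance at most $C\|\lambda\|^2/n$. We conclude, whatever the strength, that

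$$\mathbb E\{\hat\psi-\Psi(f)\}^2\le C/n.\tag{7}$$

Now apply Lemma 2 with $\min(t,d)$. We have $\tau^{r+1}\le n^{-1/2}$ and $H^d\le n^{-1/2}$, so Theorem 2 follows. The first statement of Corollary 3 is a special case.

If $\Psi'$ comes from an equivalent derivation, (5) gives $|\Psi(f)-\Psi'(f)|\le C\tau$. Combining (7) for $\Psi$ with Lemma 2 for $\Psi'$ proves the second statement. □

### A.5 Proof of Theorem 3

In this proof, connectivity and reachability refer to $G^t$.

**Step 1: The graphical obstruction.** Let $D_*$ be an unreachable c-component of $G^t(D)$, and let $\mathcal I=\{i:D_*\subseteq T_i\}$. For $i\in\mathcal I$, choose a minimal reachable set $S_i$ with $D_*\subseteq S_i\subseteq T_i$.

By minimality, $S_i$ is bidirected-connected and has no sink outside $D_*$. Also $S_i\ne D_*$. Since $D_*$ is a c-component of $G^t(D)$, it follows that $S_i\not\subseteq D$.

For $\mathcal J\subseteq\mathcal I$, put $S_{\mathcal J}=D_*\cup\bigcup_{i\in\mathcal J}S_i$. This set is again connected and has no sink outside $D_*$.

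**Step 2: A smooth null model.** Each variable has smooth mean-zero functions $\cos_v,\sin_v$ with $\cos_v^2+\sin_v^2=1$. For a cube, use the angle $2\pi$ times its first coordinate. For a finite set, use equally spaced angles.

Let $e_v=w_v-\int w_v$ for $v\in\mathbf Y$, and $e_v=\cos_v$ otherwise. Give each $u\in D\setminus\mathbf Y$ one designated child $\chi(u)\in D$, and define

$$g_v=e_v\prod_{u:\chi(u)=v}e_u\quad(v\in D),\qquad g_*=\prod_{v\in D_*}g_v.$$

The null model has no latents. Its mechanisms are $q_v^\circ=1+\varepsilon g_v$ for $v\in D\setminus D_*$, and $q_v^\circ=1$ otherwise. Write $Q^\circ$, $\psi^\circ$ and $P^\circ$ for its c-factors, effect and sampling law.

The quantity $\rho=\int w\,g_*\,Q^\circ[D\setminus D_*]$ is a polynomial in $\varepsilon$ with leading coefficient $\prod_{v\in D}\int e_v^2>0$. Fix a small $\varepsilon$ for which $\rho\neq0$ and the bounds on the mechanisms and c-factors in Assumption 1 hold strictly.

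**Step 3: Centered factors.** We write each function

$$(-1)^{|\mathcal J|}\,g_*\,Q^\circ[S_{\mathcal J}\setminus D_*]\tag{8}$$

as a finite sum of products $\prod_{v\in S_{\mathcal J}}\phi_v$. Each $\phi_v$ will be a smooth mean-zero function of $\omega_v$ times a smooth function of its parents.

The factors $g_v$ for $v\in D_*$ already have this form. For $v\in S_{\mathcal J}\setminus D_*$, expand

$$q_v^\circ=\cos_v\cdot\cos_v+\sin_v\cdot\sin_v+(q_v^\circ-1)\cdot1.$$

In each summand, keep the first factor at $v$ and move the second to a child of $v$ in $S_{\mathcal J}$. Such a child exists by Step 1. Moving the factor does not affect the child's centering in its own variable. Absorb the sign at any vertex.

Index all resulting products, over all $\mathcal J$, by $j$. Write $S(j)$ for the vertex set of product $j$ and $\phi_{j,v}$ for its factors.

**Step 4: Latent and simulated confounders.** Choose a bidirected spanning tree of each $S(j)$, and attach to each tree edge $e$ an independent variable $\xi_{j,e}$ as follows.

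- If $e$ belongs to $G$, then $\xi_{j,e}$ is a uniform latent sign, drawn afresh for every unit.
- If $e=\{u,v\}$ was added, choose a coordinate $c=c(e)$ with $s_{u,c}+s_{v,c}\le t$. Set
$$\xi_{j,e}=\sum_{l\in\mathbb Z}\theta_{j,e,l}\,\varphi(K\omega_c-l).$$
Here $K$ is a large integer, and $\varphi$ is a smooth function supported in $[-1,1]$ with $\sum_l\varphi(\cdot-l)^2=1$. The independent uniform signs $\theta$ are drawn once and index the model.

At each fixed $\omega$, all the $\xi_{j,e}$ are independent and bounded, with mean zero and variance one.

Fix a small $\delta\in(0,1)$ and put $\beta=\delta^NK^{-Nt}$. Choose amplitudes satisfying

$$0<b_{j,v}\le\delta\prod_{\substack{e\ni v\text{ in tree }j\\e\text{ added}}}K^{-s_{v,c(e)}},\qquad\prod_{v\in S(j)}b_{j,v}=\beta.$$

This is possible because the product of the upper bounds is at least $\beta$. Define

$$\zeta_v=\sum_{j:v\in S(j)}b_{j,v}\,\phi_{j,v}\prod_{e\ni v}\xi_{j,e},\qquad\tilde q_v=q_v^\circ+\zeta_v,\qquad q_v=\tilde q_v-I_v\zeta_v.$$

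Each $q_v$ integrates to one and depends only on arguments allowed by $G$. A term that oscillates in coordinate $c$ has $s_{v,c}$-Hölder norm at most $Cb_{j,v}K^{s_{v,c}}\le C\delta$. Every other term has norm at most $C\delta$. For small $\delta$, independent of $K$, every $\theta$ therefore gives a model in $\mathcal M$, and $\tilde q_v$ is bounded below.

We next bound the normalization. Each term of $I_v\zeta_v$ is a bounded function of parents and latents times a scalar integral over $\omega_v$. That integral is zero unless the term oscillates in a coordinate of $v$. In that case its second moment over $\theta$ is $O(1/K)$, because values of an oscillating $\xi_{j,e}$ at distance greater than $2/K$ are independent. The number of these scalars is fixed. By Chebyshev's inequality, with probability at least $0.98$,

$$\max_v\|q_v/\tilde q_v-1\|_\infty\le CK^{-1/2}.\tag{9}$$

**Step 5: Cancellation in every study.** Let $\tilde Q[T]=\mathbb E_U\prod_{v\in T}\tilde q_v$. Expand this product and average over $\theta$. Each vertex selects either $q_v^\circ$ or one index $j$.

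If only one endpoint of an edge of tree $j$ selects $j$, the term has mean zero. In a surviving term, the set of vertices selecting $j$ is therefore empty or all of $S(j)$. Every $S(j)$ contains $D_*$, so at most one index is selected. Summing (8) over the sets $\mathcal J$ with $S_{\mathcal J}\subseteq T$ gives

$$\mathbb E_\theta\tilde Q[T]=Q^\circ[T]+\beta\,g_*\,Q^\circ[T\setminus D_*]\;\mathbb 1\{D_*\subseteq T\}\prod_{i\in\mathcal I}\big(1-\mathbb 1\{S_i\subseteq T\}\big).\tag{10}$$

The correction vanishes for every $T=T_i$, since either $D_*\not\subseteq T_i$ or $S_i\subseteq T_i$. For $T=D$, all the indicator factors equal one. Thus

$$\mathbb E_\theta\int w\,\tilde Q[D]=\psi^\circ+\beta\rho.$$

Call two configurations *separated* if they differ by more than $2/K$ in every continuous coordinate. Values of $\tilde Q$ at separated configurations depend on disjoint sets of signs. The variance of $\int w\,\tilde Q[D]$ is therefore $O(1/K)$.

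Together with (9), this gives an event $\Omega$ of $\theta$-probability at least $0.95$ on which (9) holds and

$$|\psi(\theta)-\psi^\circ-\beta\rho|\le CK^{-1/2}.$$

Put $\Delta=\beta|\rho|$. Since $Nt<1/2$, for large $K$ we have $|\psi(\theta)-\psi^\circ|\ge2\Delta/3$ on $\Omega$.

**Step 6: Indistinguishability.** Draw $\theta$, then draw all $mn$ observations from its model. Take $K=\lceil C_0n^2\rceil$ with $C_0$ large. The densities are bounded, so the observations fail to be pairwise separated with probability at most $Cn^2/K\le0.05$.

On $\Omega$, their likelihood is at most $(1+CK^{-1/2})^{Nmn}\le2$ times the product of the corresponding functions $\sigma_i\tilde Q[T_i]$. At pairwise separated observations, the $\theta$-expectation of that product factorizes. By (10), it equals the null likelihood. Hence every event $\mathcal A$ determined by the data satisfies

$$\Pr(\Omega\cap\mathcal A)\le2P^\circ(\mathcal A)+0.05.\tag{11}$$

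For any estimator, take $\mathcal A=\{|\hat\psi-\psi^\circ|>\Delta/3\}$. If $P^\circ(\mathcal A)\ge1/5$, its squared risk at the null is at least $\Delta^2/45$. Otherwise (11) gives $\Pr(\Omega\setminus\mathcal A)\ge1/2$, and on that event its error is at least $\Delta/3$. Some $\theta$ then has squared risk at least $\Delta^2/18$. Since $\Delta\asymp n^{-2Nt}$, the theorem follows. □

### A.6 Proofs of Theorem 1 and Corollaries 1 and 2

Theorem 3 with $t=s^*$ proves Part 3. It also shows that the effect is not estimable when $s^*=0$.

Suppose $s^*>0$. Add to $G$ every edge $u\leftrightarrow v$ with $s_{u,c}+s_{v,c}<s^*$ for some $c$. There are finitely many such sums, so this graph equals $G^t$ for some $t<s^*$, and the effect is g-identifiable in it. A derivation in this graph is a derivation in $G$ of strength at least $s^*$. Theorem 2 with small $\eta$ gives the upper bounds in Parts 1 and 2, and hence estimability.

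For the lower bound in Part 1, take $q_v=1+\varepsilon e_v$ for $v\in\mathbf Y$, with $e_v$ as in Step 2, and let all other mechanisms be uniform. Then $\psi=\prod_{v\in\mathbf Y}(\int w_v+\varepsilon\int e_v^2)$ is a nonconstant polynomial. Choose a small $\varepsilon$ at which its derivative is nonzero. The models at $\varepsilon$ and $\varepsilon+n^{-1/2}$ have bounded total Kullback–Leibler divergence, and their effects differ by order $n^{-1/2}$. Le Cam's two-point bound completes the proof.

In Corollary 1, every positive sum of two exponents exceeds $d/2$, so $s^*=0$ or $s^*>d/2$. In Corollary 2, every sum over two distinct mechanisms exceeds $d/2$, so $s^*>d/2$. □

## B Discussion

### B.1 What Is and Is Not Sharp

The criterion for estimability and the dichotomy of Corollary 1 are exact for every graph. For $0<s^*\le d/2$, we do not determine the exact minimax exponent. The condition $s^*>d/2$ is not necessary for the rate $n^{-1/2}$ in every problem. For example, for back-door adjustment with a rough covariate density, Liu et al. [2017] need only the propensity and outcome exponents to sum to more than $d/2$. We make no claim about optimal asymptotic variance, computational cost or numerical performance.

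### B.2 Limits of Simultaneous Robustness

The estimator depends on a derivation, and some such choice is unavoidable. Consider $X\to M\to Y$ with values $\pm1$ and a uniform continuous parent $W$ of all three. Theorem 1 gives estimability if only $q_X,q_Y$ are unrestricted in $W$. It also does so if only $q_M,q_Y$ are unrestricted.

Take $\xi(W)$ as in Step 4 of Appendix A.5, let the unspecified mechanisms be uniform, and compare

$$q_X=1+\delta x\xi,\quad q_Y=1+\delta y\xi\qquad\text{with}\qquad q_M=1+\delta xm\xi,\quad q_Y=1+\delta my\xi.$$

At pairwise separated observations, both mixture likelihoods equal that of independent draws from $1+\delta^2xy$. For fixed $n$, their total variation distance therefore tends to zero as $K\to\infty$. Meanwhile $\mathbb E[Y\mid do(X=1)]$ tends in probability to $0$ in the first model and to $\delta^2$ in the second. No estimator is uniformly consistent over both classes. Characterizing all the unions of classes that admit a single estimator remains open.
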